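# The Worst-Case Information Ratio of Thompson Sampling for Nearly Aligned Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the information ratio of Thompson Sampling can be in $d$-dimensional logistic bandits whose minimax alignment constant $\alpha$ is close to one. Gouverneur et al. (2024) state the bound $\frac92 d\alpha^{-2}$ for every slope $\beta$. We show that the worst case over slopes, priors and action spaces has three regimes. For $\alpha=1$ and all large $d$, it is exactly $d/2$, the value conjectured by Dong and Van Roy (2018). For $0<1-\alpha=o(d^{-2/3})$, it is $(c_\star+o(1))d$, with an explicit constant $c_\star\approx0.7036$. For $1-\alpha=\kappa d^{-2/3}$, it is $O(d)$ if and only if $\kappa<2$, and it has order $d^{4/3}/\log d$ for $\kappa>2$. Thus, in high dimension, the stated bound improves by exactly a factor of nine at perfect alignment, while it fails by an unbounded factor on problems with $\alpha\to1$. The extremal examples come from simplices, cross-polytopes and generalized quadrangles.

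## 1 Introduction

In a logistic bandit, playing an action $a$ under an unknown parameter $\theta$ returns a Bernoulli reward with log-odds $\beta\langle a,\theta\rangle$. Both vectors belong to the unit ball of $\mathbb R^d$. Bayesian analyses of Thompson Sampling (TS) often go through the information ratio, which compares the squared regret of one round with the information acquired in that round. Russo and Van Roy (2016) bounded this ratio by $d/2$ for linear bandits. On the basis of simulations, Dong and Van Roy (2018, Conjecture 1) proposed the same bound for logistic bandits at every slope. Their conjecture concerns a compressed ratio, and the standard ratio is its special case without compression.

Dong et al. (2019) brought in the alignment constant $\alpha=\min_\theta\max_a\langle a,\theta\rangle$ and the fragility dimension $\eta$, and stated the bound $100\max(d,\eta)\alpha^{-2}$. Gouverneur et al. (2024) pointed out a gap in that proof for $\beta>2$ and stated the stronger bound $\frac92d\alpha^{-2}$. Other work gives instance-dependent regret bounds (Abeille et al., 2021; Liu et al., 2026; Perneczky et al., 2026), but does not determine the information ratio.

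Some restriction on $\alpha$ is unavoidable. For fixed $\alpha<1$, Dong et al. (2019) construct problems with exponentially many actions, each of which succeeds under only one parameter. The calculation in Section 4 shows that such problems have an exponentially large ratio. To our knowledge, neither the range of $\alpha$ in which a linear bound holds nor its best constant was known. We find both, as summarized in Table 1.

| Reference | Alignment | Worst-case ratio | Note |
|---|---|---|---|
| Dong and Van Roy (2018) | any | $\le d/2$ | conjectured |
| Dong et al. (2019) | $\alpha>0$ | $\le100\max(d,\eta)\alpha^{-2}$ | proof disputed for $\beta>2$ |
| Gouverneur et al. (2024) | $\alpha>0$ | $\le\frac92d\alpha^{-2}$ | see Appendix B |
| Theorem 1 | $\alpha=1$ | $d/2$ for large $d$ | simplex |
| Theorem 2 | $0<1-\alpha=o(d^{-2/3})$ | $(c_\star+o(1))d$ | cross-polytope |
| Theorem 3 | $1-\alpha=\kappa d^{-2/3}$, $\kappa<2$ | $\Theta(d)$ | |
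| Theorem 3 | $1-\alpha=\kappa d^{-2/3}$, $\kappa>2$ | $\Theta(d^{4/3}/\log d)$ | generalized quadrangle |

*Table 1: Results on the TS information ratio that are uniform in the slope.*

Our contributions are the following.

- At $\alpha=1$, we prove the conjectured bound $d/2$ on the standard ratio in all sufficiently large dimensions, and show that it is optimal. We also find the asymptotic worst case at each slope.
- We show that the conjectured bound fails for every $\alpha<1$ and $d\ge11$, and identify the constant that replaces $1/2$.
- We show that linear bounds cease to hold at $1-\alpha=2d^{-2/3}$, and find the order of the ratio on both sides of this threshold.

Sections 2 and 3 fix the setting. Section 4 states the results and constructs the examples, Section 5 proves the matching upper bounds, and Section 6 lists open questions.

## 2 Problem Setup

A problem consists of a compact action space $\mathcal A$ and a parameter space $\mathcal O$ in the unit ball of $\mathbb R^d$, a slope $\beta>0$, and a prior for $\Theta\in\mathcal O$. The reward of an action $A_t$ satisfies
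$$\mathbb P(R_t=1\mid A_t,\Theta)=\sigma(\beta\langle A_t,\Theta\rangle),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
The *minimax alignment constant* is $\inf_{\theta\in\mathcal O}\max_{a\in\mathcal A}\langle a,\theta\rangle$.

Let $\pi_\star(\theta)$ be an optimal action for $\theta$, and put $A^\star=\pi_\star(\Theta)$. As in Dong et al. (2019) and Gouverneur et al. (2024), action labels are duplicated when necessary so that $\pi_\star$ is one-to-one. None of our examples needs duplicates.

Logarithms are natural, and $\mathrm{kl}(p\|q)$ is the relative entropy between Bernoulli laws. Pinsker's inequality reads $\mathrm{kl}(p\|q)\ge2(p-q)^2$, and is strict for $p\ne q$. The letter $C$ denotes an absolute constant that may change from line to line, and $C_\delta$ a constant that depends only on $\delta$.

## 3 Thompson Sampling and the Information Ratio

At time $t$, TS draws $\hat\Theta_t$ from the posterior and plays $A_t=\pi_\star(\hat\Theta_t)$. With the subscript $t$ denoting conditioning on the history, its information ratio is
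$$\Gamma_t=\frac{\mathbb E_t[\sigma(\beta\langle A^\star,\Theta\rangle)-\sigma(\beta\langle A_t,\Theta\rangle)]^2}{\mathrm I_t(A^\star;R_t,A_t)}.$$
When the denominator vanishes, so does the numerator, and we disregard this case.

For $\alpha\in(0,1]$, let $\Gamma^\star(d,\alpha,\beta)$ be the supremum of $\Gamma_t$ over problems with dimension $d$, slope $\beta$ and alignment constant at least $\alpha$. Requiring equality gives the same value, since one can add a shrunken parameter with no prior mass. Put
$$\Gamma^\star(d,\alpha)=\sup_{\beta>0}\Gamma^\star(d,\alpha,\beta).$$

Every posterior is an admissible prior, so we take $t=1$ and drop the time index. At fixed $\beta$, the numerator and denominator are weakly continuous in the law of $(A^\star,\Theta)$. Approximating this law by empirical measures, we may assume that the prior has finite support.

Let the prior $\mu$ give mass $\mu_i>0$ to $\theta_i$, and write $a_i=\pi_\star(\theta_i)$. The sampled index $i$ and the true index $j$ are independent with law $\mu$, and $\mathbb E_j$ averages over $j$ alone. Define
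$$X_{ij}=\langle a_i,\theta_j\rangle,\qquad P_{ij}=\sigma(\beta X_{ij}),\qquad q_i=\mathbb E_jP_{ij}=\sigma(z_i),$$
$$\Delta_i=P_{ii}-q_i,\qquad I_i=\mathbb E_j\,\mathrm{kl}(P_{ij}\|q_i).$$
Thus $z_i\in[-\beta,\beta]$ is the predicted log-odds of action $a_i$. The ratio is $\Gamma=\Delta^2/I$, where $\Delta=\mathbb E\Delta_i\ge0$ and $I=\mathbb EI_i$.

For a set $B$ of indices, write $\Delta(B)=\mathbb E[\Delta_i\mathbf 1_{i\in B}]$. Let $\mathbb E_B$ and $\mathbb P_B$ refer to independent draws of $i,j$ from $\mu(\cdot\mid B)$. Empty sets contribute nothing and are ignored. We have
$$\Delta(B)\le\mu(B)\,\mathbb E_B[1-q_i]\le\mu(B),\qquad I\ge\mu(B)^2\,\mathbb E_B\,\mathrm{kl}(P_{ij}\|q_i).\tag{1}$$
Since $q_i$ minimizes $q\mapsto\mathbb E_j\mathrm{kl}(P_{ij}\|q)$, we also have
$$I\le\mathbb E\,\mathrm{kl}(P_{ij}\|q)\qquad\text{for every }q\in(0,1).\tag{2}$$

## 4 Main Results

Each theorem below is followed by the construction that gives its lower bound. The upper bounds are proved in Section 5.

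We begin with perfect alignment. Define
$$F(\beta,z)=\frac{(\sigma(\beta)-\sigma(-z))^2}{\mathrm{kl}(\sigma(\beta)\|\sigma(-z))},\qquad F_d(\beta)=\max_{0\le z\le\min(1,\beta/d)}F(\beta,z).$$
Both quantities are below $1/2$ by Pinsker's inequality.

**Theorem 1.**

*(a) For every $d$, we have $\Gamma^\star(d,1)\ge d/2$. There is an absolute constant $d_0$ such that $\Gamma^\star(d,1)=d/2$ for all $d\ge d_0$.*

*(b) As $d\to\infty$, we have $\Gamma^\star(d,1,\beta)=(F_d(\beta)+o(1))\,d$, uniformly in $\beta>0$.*

In high dimension, the worst case is therefore not monotone in the slope. Its coefficient falls from $1/2$ to $1/(4\log2)\approx0.361$ in the range $1\ll\beta\ll d$, and rises again to about $0.407$ for $\beta\ge d$.

*Proof of the lower bounds.* For (a), let $\mathcal A=\mathcal O$ be the $d+1$ vertices of a regular simplex on the unit sphere, with the uniform prior. Put $p=\sigma(\beta)$ and $q=\sigma(-\beta/d)$. As $\beta\to0$, both tend to $1/2$, and
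$$\Delta=\frac{d}{d+1}(p-q),\qquad I=(2+o(1))\frac{d}{(d+1)^2}(p-q)^2.$$
Hence $\Gamma\to d/2$.

For (b), let $0\le z\le\beta/d$. There are $d$ unit vectors in $\mathbb R^d$ with pairwise inner products $-z/\beta$, because the corresponding Gram matrix is positive definite. Use them as $\mathcal A=\mathcal O$, with the uniform prior. For $p=\sigma(\beta)$ and $q=\sigma(-z)$, we get $\Delta=(1-1/d)(p-q)$, and (2) gives $I\le\mathrm{kl}(p\|q)/d$. Hence $\Gamma\ge(d-2)F(\beta,z)$. ∎

Part (a) is destroyed by an arbitrarily small misalignment. Let
$$c_\star=\max_{0<q<1}\frac{2(1-q)^2}{\log\frac1{q(1-q)}}\approx0.7036.$$

**Theorem 2.** *For every $\alpha<1$ and $d\ge3$, we have $\Gamma^\star(d,\alpha)\ge c_\star(d-3)$. If $0<1-\alpha_d=o(d^{-2/3})$, then $\Gamma^\star(d,\alpha_d)/d\to c_\star$.*

The remaining examples use a lifting in the style of the fragility examples of Dong et al. (2019). Given distinct unit vectors $v_i\in\mathbb R^{d-1}$ and $g\in(0,1/2)$, take the uniform prior and
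$$a_i=(\sqrt{1-g}\,v_i,\ \sqrt g),\qquad\theta_i=(\sqrt{1-g}\,v_i,\ -\sqrt g).\tag{3}$$
Then $X_{ij}=(1-g)\langle v_i,v_j\rangle-g$. The unique optimal action for $\theta_i$ is $a_i$, and the alignment constant is $1-2g$.

*Proof of the lower bound.* Let $n=d-1$, and apply (3) to the $2n$ vectors $\pm e_1,\dots,\pm e_n$. The maximizer $q$ in the definition of $c_\star$ is below $1/2$ (see Appendix A), so $q=\sigma(-z)$ for some $z>0$. Put $\beta=z/g$ and let $g\to0$. The alignment constant eventually exceeds $\alpha$.

In each row of $P$, one entry tends to $1$, one tends to $0$, and all others equal $q$. By (2),
$$\lim\Delta\ge\Big(1-\frac1n\Big)(1-q),\qquad\lim I\le\frac1{2n}\log\frac1{q(1-q)}.$$
Hence $\Gamma^\star(d,\alpha)\ge c_\star n(1-1/n)^2\ge c_\star(d-3)$. ∎

Our last theorem locates the end of the linear regime.

**Theorem 3.** *Fix $\kappa>0$ and let $\alpha_d=1-\kappa d^{-2/3}$. As $d\to\infty$, with implied constants depending on $\kappa$,*
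$$\Gamma^\star(d,\alpha_d)=\begin{cases}\Theta(d),&\kappa<2,\\ \Theta(d^{4/3}/\log d),&\kappa>2.\end{cases}$$
*For $\kappa=2$, the second estimate holds along the cubes of primes. In particular, $\Gamma^\star(d,\alpha_d)=O(d)$ if and only if $\kappa<2$.*

*Proof of the lower bounds.* The linear lower bound follows from Theorem 1(a). For the other one, we use the spherical codes obtained from generalized quadrangles of order $(r,r^2)$ (Cameron et al., 1978; see Cohn and Kumar, 2007, Table 1):

> For every prime power $r$, there are $N=(r+1)(r^3+1)$ unit vectors in dimension $r^3-r^2+r$ whose pairwise inner products belong to $\{-1/r,\ 1/r^2\}$.

Let $r$ be the largest prime with $r^3\le d$. The code fits in $\mathbb R^{d-1}$, and $r\sim d^{1/3}$ by the prime number theorem. Apply (3) with $g=\frac\kappa2d^{-2/3}$.

We have $g\ge r^{-2}$ if $\kappa>2$ and $d$ is large, and also if $\kappa=2$ and $d=r^3$. In both cases, $X_{ij}\le(1-g)r^{-2}-g<0$ for $i\ne j$, so $P$ tends to the identity matrix as $\beta\to\infty$. Then $\Delta\to1-1/N$, and $I$ tends to the binary entropy of $1/N$, which is at most $(1+\log N)/N$. Therefore
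$$\Gamma^\star(d,\alpha_d)\ge\frac{N-2}{1+\log N}=\Big(\frac34+o(1)\Big)\frac{d^{4/3}}{\log d}.\qquad∎$$

## 5 Analysis

We split the actions according to their predicted log-odds $z_i$. When $z_i$ is not too negative, a dimension argument controls the regret (Section 5.1). When $z_i$ is very negative, a likely success is informative, so we need to know how often one occurs (Section 5.2). Sections 5.3 to 5.5 combine these estimates.

Throughout, $\alpha\ge7/8$ and $\gamma=(1-\alpha)/2$. Put
$$u_i=\frac{a_i+\theta_i}2,\qquad w_i=\frac{a_i-\theta_i}2,\qquad G_{ij}=\langle u_i,u_j\rangle.$$
From $\|u_i\|^2+\|w_i\|^2\le1$ and $\|u_i\|^2-\|w_i\|^2\ge\alpha$, we get $\|w_i\|^2\le\gamma$ and $\alpha\le G_{ii}\le1$. It follows that
$$\frac{X_{ij}+X_{ji}}2=G_{ij}-\langle w_i,w_j\rangle\ge G_{ij}-\gamma,\qquad|X_{ij}-G_{ij}|\le2\sqrt\gamma.\tag{4}$$
For independent indices with any common law, $\mathbb EG_{ij}^k=\|\mathbb Eu_i^{\otimes k}\|^2$. The matrix $\mathbb Eu_iu_i^\top$ has trace at least $\alpha$, so
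$$\mathbb EG_{ij}\ge0,\qquad\mathbb EG_{ij}^2\ge\alpha^2/d,\qquad\mathbb EG_{ij}^3\ge0.\tag{5}$$
When $\alpha=1$, the vectors $a_i=\theta_i$ have unit norm and $X=G$.

### 5.1 Upper bounding the regret through the dimension

We use a pointwise form of the rank argument of Russo and Van Roy (2016). Let $\tilde\theta_i=(\theta_i,1)$ and $\ell_i=\tilde\theta_i^\top(\mathbb E\tilde\theta_j\tilde\theta_j^\top)^\dagger\tilde\theta_i$, where $\dagger$ denotes the pseudoinverse. Taking a trace, and applying Cauchy–Schwarz with the vector $(a_i,-m)$, gives
$$\mathbb E\ell_i\le d+1,\qquad(X_{ii}-m)^2\le\ell_i\,\mathbb E_j(X_{ij}-m)^2\quad\text{for all }m\in\mathbb R.\tag{6}$$

**Lemma 4.** *Let $\delta,K>0$.*

*(a) If $\beta(1-\alpha)\le\delta$, then $\Delta(\{z_i\ge-\delta\})\le\sqrt{e^{3\delta}F(\beta,0)(d+1)I}$.*

*(b) For every $\beta$, we have $\Delta(\{z_i\ge-K\})\le Ce^{3K/2}\sqrt{dI}$ and $\Delta(\{z_i>K\})\le Ce^{-K/4}\sqrt{dI}$.*

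*Proof.* Define
$$S(v,z)=\int_0^1\sigma'((1-\tau)z+\tau v)\,d\tau,\qquad D(v,z)=\int_0^1\tau\,\sigma'((1-\tau)z+\tau v)\,d\tau.$$
The derivative of $\mathrm{kl}(\sigma(v)\|\sigma(z))$ in $v$ is $(v-z)\sigma'(v)$, so
$$\sigma(v)-\sigma(z)=(v-z)S(v,z),\qquad\mathrm{kl}(\sigma(v)\|\sigma(z))=(v-z)^2D(v,z).\tag{7}$$
Let $\Lambda(v,z)=S(v,z)^2/\min_{|y|\le\beta}D(y,z)$. By (6) with $m=z_i/\beta$,
$$\Delta_i^2\le\Lambda(\beta X_{ii},z_i)\,\ell_iI_i.$$
Since $\mathbb E\sqrt{\ell_iI_i}\le\sqrt{(d+1)I}$, it suffices to bound $\Lambda(v,z)$ at $v=\beta X_{ii}$ and $z=z_i$. Indices with $\Delta_i\le0$ can be discarded, so we assume $v>z$.

The function $\sigma'$ is even and decreases on $[0,\infty)$. For $z\ge0$, the minimum of $D(y,z)$ is therefore attained at $y=\beta$. With $p=\sigma(\beta)$, $q=\sigma(z)$ and $x_\tau=(1-\tau)q+\tau p$, Taylor's formula gives
$$\frac1{\Lambda(\beta,z)}=\frac{\mathrm{kl}(p\|q)}{(p-q)^2}=\int_0^1\frac{1-\tau}{x_\tau(1-x_\tau)}\,d\tau.$$
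This increases with $q\in[1/2,p]$ and is at least $1/(2(1-q))$. Hence
$$\Lambda(\beta,z)\le\min\{F(\beta,0),\,2e^{-z}\}\qquad(0\le z\le\beta).\tag{8}$$

We also use the familiar self-concordance inequality $|(\log\sigma')'|\le1$. It implies that moving each argument of $\Lambda$ by at most $\delta$ changes its value by a factor of at most $e^{3\delta}$. Moving $(v,z)$ to $(\beta,\max(z,0))$ proves (a).

For (b), there are three cases.

- If $0\le z\le\beta/2$, then $\beta-z\le2(v-z)$. Thus $S(v,z)\le2S(\beta,z)$, and (8) gives $\Lambda(v,z)\le8e^{-z}$.
- If $z>\beta/2$, then $S(v,z)\le\sigma'(z)\le e^{-z}$ and $D(y,z)\ge\sigma'(z)\int_0^1\tau e^{-2\beta\tau}d\tau$. Thus $\Lambda(v,z)\le C(1+\beta)^2e^{-z}\le Ce^{-z/2}$.
- If $z<0$, then $\Lambda(v,z)\le e^{3|z|}\Lambda(v,0)\le8e^{3|z|}$.

Both claims follow. ∎

### 5.2 Lower bounding the frequency of successful pairs

Call $W$ a *weight matrix* if it is symmetric, has entries in $[0,1]$, and has unit diagonal. Define
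$$\omega(W)=\min_\nu\sum_{i,j}\nu_i\nu_jW_{ij},$$
where $\nu$ ranges over probability vectors. This is the variational problem of Motzkin and Straus (1965). Dong et al. (2019) used its unweighted version to study the fragility dimension.

At a minimizer $\nu$, first-order optimality gives $\mathbb E_jW_{ij}=\omega(W)$ on the support of $\nu$. Together with $2f_if_j\le f_i^2+f_j^2$, this yields, under $\nu$ and for every $f$,
$$\nu_i\le\omega(W),\qquad\mathbb E[f_if_jW_{ij}]\le\omega(W)\,\mathbb Ef_i^2.\tag{9}$$
Under an arbitrary law, the degrees $k_i=\mathbb E_jW_{ij}$ satisfy the Caro–Wei type inequality
$$\mathbb E[1/k_i]\le1/\omega(W).\tag{10}$$
Indeed, reweighting the law by $1/k_i$ gives
$$\omega(W)\,\mathbb E[1/k_i]^2\le\mathbb E[W_{ij}/(k_ik_j)]\le\mathbb E[W_{ij}/k_i^2]=\mathbb E[1/k_i].$$

Rankin (1955) showed that $\mathbb R^d$ contains at most $d+1$ unit vectors with negative pairwise inner products, and at most $2d$ with nonpositive ones. This difference causes the jump between Theorems 1 and 2. The next two lemmata are robust versions of these bounds.

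**Lemma 5.** *Let $\alpha=1$, $\delta>0$, $0<K<\beta$ and $0<\varepsilon<1$. Set $W_{ij}=1$ if $\beta X_{ij}>K$, set $W_{ij}=\varepsilon$ if $-\delta<\beta X_{ij}\le K$, and set $W_{ij}=0$ otherwise. Then $\omega=\omega(W)$ satisfies*
$$1\le(d+1)\omega+\sqrt{\frac{2\omega(K+\delta)}{\varepsilon\delta}}.$$
*In particular, $\omega\ge(1-o(1))/d$ when $\delta,K,\varepsilon$ are fixed.*

*Proof.* Take a minimizer $\nu$ with smallest support, and restrict all indices to that support. If $W_{ij}=1$ for some $i\ne j$, the objective is constant as mass moves from $i$ to $j$, and the support could be reduced. Thus $\beta X_{ij}\le K$ for $i\ne j$, and so
$$\beta X_{ij}+\delta\le\frac{K+\delta}{\varepsilon}W_{ij}\qquad(i\ne j).$$

Let $c$ be a vertex of the nonempty polytope
$$\Big\{c:\ |c_i|\le\nu_i,\quad\sum_ic_i\theta_i=0,\quad\sum_ic_i=0\Big\}.$$
At most $d+1$ of its coordinates satisfy $|c_i|<\nu_i$. By (9), its positive and negative parts $c^+,c^-$ have a common total mass $m\ge(1-(d+1)\omega)/2$. They have disjoint supports, and $\sum_{i,j}c_i^+c_j^-X_{ij}=\|\sum_ic_i^+\theta_i\|^2\ge0$. Therefore
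$$\delta m^2\le\frac{K+\delta}\varepsilon\sum_{i,j}c_i^+c_j^-W_{ij}\le\frac{K+\delta}\varepsilon\cdot\frac\omega2.$$
The two bounds on $m$ give the claim. ∎

Balla (2023) proved that spherical codes with inner products at most $o(d^{-2/3})$ have at most $(2+o(1))d$ points. We adapt his method of bounding the negative part of a Gram matrix, allowing weights and tracking the constant.

**Lemma 6.** *Let $s\ge0$, and let $W$ be a weight matrix with $W_{ij}\ge G_{ij}$ whenever $G_{ij}>s$. Then*
$$(2+\sqrt s)\,\omega(W)\ge\frac{\alpha^2}d-s^{3/2}-s^2.$$

*Proof.* Work under a minimizer, and write $\omega=\omega(W)$. Let $G^+$ and $G^-$ be the entrywise positive and negative parts of $G$. By assumption, $G_{ij}^+\le s+W_{ij}$ and $(G_{ij}^+)^2\le s^2+W_{ij}$. Put
$$n_i=\mathbb E_jG_{ij}^-,\qquad Q_i=\mathbb E_j(G_{ij}^-)^2=-\langle u_i,\mathbb E_j[G_{ij}^-u_j]\rangle.$$
Using $\|u_i\|\le1$ and (9),
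$$Q_i^2\le\mathbb E_{j,k}[G_{ij}^-G_{ik}^-G_{jk}]\le sn_i^2+\omega Q_i.$$
Thus $Q_i\le\omega+\sqrt s\,n_i$. By (5), $\mathbb En_i\le\mathbb EG_{ij}^+\le s+\omega$, and
$$\frac{\alpha^2}d\le\mathbb E(G_{ij}^+)^2+\mathbb EQ_i\le s^2+2\omega+\sqrt s\,(s+\omega).\qquad∎$$

### 5.3 Locating the threshold

Let $\xi$ be the minimum of $\mathbb P(X_{ij}\ge0)$ over all common laws for the independent indices $i,j$.

**Lemma 7.** *For $K\ge3$, we have $\Delta(\{z_i<-K\})\le2\sqrt{I/(K\xi)}$. Moreover,*
$$\xi\ge\frac13\Big(\frac{\alpha^2}d-\gamma^{3/2}-\gamma^2\Big),\qquad\xi\ge\frac{t\alpha^2/d-\gamma t^2}{2(1+t)^2}\quad\text{for all }t\ge2\gamma.\tag{11}$$

*Proof.* If $z_i<-K$ and $X_{ij}\ge0$, then
$$\mathrm{kl}(P_{ij}\|q_i)\ge\mathrm{kl}(\tfrac12\|\sigma(-K))=\log\cosh(K/2)\ge K/4.$$
The first claim now follows from (1).

We have $\xi=\omega(W)$ for $W_{ij}=\frac12(\mathbf 1_{X_{ij}\ge0}+\mathbf 1_{X_{ji}\ge0})$. By (4) and $\gamma\le1/16$, we have $W_{ij}\ge1/2$ when $G_{ij}>\gamma$, and $W_{ij}=1$ when $G_{ij}>1/2$. Lemma 6 with $s=\gamma$ gives the first bound in (11).

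The second bound uses the standard cubic test polynomial for spherical codes, due to Levenshtein. By (5),
$$\begin{aligned}(1+t)^2\,\mathbb P(G_{ij}>\gamma)&\ge\mathbb E[(G_{ij}-\gamma)(G_{ij}+t)^2]\\&=\mathbb EG_{ij}^3+(2t-\gamma)\mathbb EG_{ij}^2+(t^2-2\gamma t)\mathbb EG_{ij}-\gamma t^2\\&\ge t\alpha^2/d-\gamma t^2.\end{aligned}$$
Finally, $\mathbb EW_{ij}\ge\frac12\mathbb P(G_{ij}>\gamma)$. ∎

*Proof of the upper bounds in Theorem 3.* Lemmata 4(b) and 7 give
$$\Gamma\le C\Big(e^{3K}d+\frac1{K\xi}\Big)\qquad(K\ge3).\tag{12}$$
Here $\gamma=\frac\kappa2d^{-2/3}$. If $\kappa<2$, the first bound in (11) gives $3d\xi\ge1-(\kappa/2)^{3/2}-o(1)$. Taking $K=3$ yields $\Gamma=O(d)$.

If $\kappa\ge2$, choose $t=\alpha^2/(2d\gamma)$, which has order $d^{-1/3}$. The second bound in (11) gives $\xi=\Omega(d^{-4/3})$. Taking $K=\frac1{12}\log d$ yields $\Gamma=O(d^{5/4}+d^{4/3}/\log d)$. ∎

### 5.4 Finding the constant at perfect alignment

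From now on, we consider sequences of problems with $d\to\infty$. To prove an asymptotic upper bound, it is enough to prove it along a further subsequence of any given subsequence. We therefore pass to subsequences freely.

**Lemma 8.** *If $\beta=o(d)$ and $\beta(1-\alpha)\to0$, then $\Gamma\le(F(\beta,0)+o(1))d$.*

*Proof.* Fix $\delta\in(0,1)$ and let $B=\{z_i<-\delta\}$. By (4) and (5), eventually $\mathbb E_B[\beta X_{ij}]\ge-\beta\gamma\ge-\delta/4$. Since $\beta X_{ij}+\delta/2\le(\beta+1)\mathbf 1_{\beta X_{ij}>-\delta/2}$, it follows that
$$\mathbb P_B(\beta X_{ij}>-\delta/2)\ge\frac\delta{4(\beta+1)}.$$
On this event, $\mathrm{kl}(P_{ij}\|q_i)\ge\mathrm{kl}(\sigma(-\delta/2)\|\sigma(-\delta))>0$. By (1), $\Delta(B)\le\sqrt{C_\delta(\beta+1)I}=o(\sqrt{dI})$. Add the bound of Lemma 4(a) and let $\delta\to0$. ∎

*Proof of the upper bound in Theorem 1(b).* Assume that $\beta/d\to\lambda\in[0,\infty]$. Lemma 8 covers $\lambda=0$, so let $\lambda>0$. Then $\beta\to\infty$ and
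$$F_d(\beta)\to\max_{0\le z\le\min(1,\lambda)}h(z),\qquad h(z)=\frac{\sigma(z)^2}{\log(1+e^z)}.$$
As $h(0)>1/4$, we may assume that $\Gamma\ge d/4$, and hence $I\le4/d$.

Let $\bar q=\mathbb Eq_i$, and assume that $\bar q\to q_\infty$. The matrix $P$ is symmetric, so $q_j-\bar q=\mathbb E_i[P_{ij}-q_i]$. The inequalities of Jensen and Pinsker give
$$\operatorname{Var}(q_j)\le\mathbb E(P_{ij}-q_i)^2\le I/2.\tag{13}$$

*Case 1: $q_\infty\ge1/2$.* Fix $\delta>0$ and let $B=\{z_i<-\delta\}$. By (13) and Chebyshev's inequality, eventually $\mu(B)\le C_\delta I$. Thus $\Delta(B)\le\sqrt{\mu(B)}\le\sqrt{C_\delta I}$. Adding Lemma 4(a) and letting $\delta\to0$ gives $\limsup\Gamma/d\le h(0)$.

*Case 2: $q_\infty=\sigma(-z_\infty)$ with $z_\infty\in(0,\infty]$.* Fix $0<\delta<z<z_\infty$ and $K>0$. By (13), the set $U=\{z_i\le-z\}$ satisfies $\mu(U)\to1$. Put
$$b=\mathrm{kl}(\sigma(K)\|\sigma(-z)),\qquad\varepsilon=\mathrm{kl}(\sigma(-\delta)\|\sigma(-z))/b,$$
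and take $W$ from Lemma 5. For $i\in U$, we have $\mathrm{kl}(P_{ij}\|q_i)\ge bW_{ij}$. Hence (1) gives $I\ge(1-o(1))\,b\,\mathbb E_UW_{ij}$.

Lemma 5 gives $\liminf d\,\mathbb E_UW_{ij}\ge1$. In addition,
$$\beta X_{ij}+\delta\le\Big(\beta+\delta+\frac{K+\delta}\varepsilon\Big)W_{ij}$$
for all $i,j$. Since $\mathbb E_UX_{ij}\ge0$, this gives $\liminf d\,\mathbb E_UW_{ij}\ge\delta/\lambda$. Thus $\liminf dI\ge b\max(1,\delta/\lambda)$.

Let $K\to\infty$, so that $b\to\log(1+e^z)$, and then let $\delta,z\to z_\infty$. The bound $dI\le4$ forces $z_\infty<\infty$. As $\Delta\to\sigma(z_\infty)$, we obtain
$$\limsup\Gamma/d\le h(z_\infty)\min(1,\lambda/z_\infty).$$
The function $h(z)/z$ decreases on $(0,\infty)$, because $2z<1+e^z$ makes $\sigma(z)^2/z$ decreasing. The function $h$ decreases on $[1,\infty)$, because $2\log(1+e^z)<e^z$ there. The last display is therefore at most $h(\min(z_\infty,\lambda,1))$. ∎

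The error term in Theorem 1(b) is too large to give the exact value $d/2$ when $\beta\to0$. That case needs a second-order expansion.

**Lemma 9.** *If $\alpha=1$, $d\to\infty$ and $\beta\to0$, then eventually $\Gamma\le d/2$.*

*Proof.* Let $\bar\theta$ and $\Sigma$ be the mean and covariance of the prior. Put $\rho=\mathbb EX_{ij}=\|\bar\theta\|^2$, so that $\operatorname{tr}\Sigma=1-\rho>0$. The variances $V_i=\operatorname{Var}_j(X_{ij})=\theta_i^\top\Sigma\theta_i$ satisfy
$$V:=\mathbb EV_i=\operatorname{tr}\Sigma^2+\bar\theta^\top\Sigma\bar\theta\ge(1-\rho)^2/d.\tag{14}$$

All implied constants below are absolute. Integrating $\sigma'(x)=\frac14(1-x^2/4+O(x^4))$ from $\beta X_{ij}$ to $\beta$ gives
$$\Delta=\frac{\beta(1-\rho)}4\Big(1-\frac{\beta^2}{12}M+O(\beta^4)\Big),\qquad M=\frac{1-\mathbb EX_{ij}^3}{1-\rho}\in[0,3].$$
Let $m_i=z_i/\beta$, and for $m\in[0,1]$ let
$$\chi(m)=\int_0^12\tau((1-\tau)m+\tau)^2\,d\tau=\frac12+\frac m3+\frac{m^2}6.$$
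By (7), the inequality $\sigma'(x)\ge\frac14(1-x^2/4)$, and $\mathbb E_j(X_{ij}-m_i)^2\ge V_i$,
$$I\ge\frac{\beta^2V}8\Big(1-\frac{\beta^2}4\bar\chi\Big),\qquad\bar\chi=\frac{\mathbb E[V_i\,\chi(|m_i|)]}V\le1.$$
Therefore
$$\Gamma\le\frac{(1-\rho)^2}{2V}\Big(1-\frac{\beta^2}4\Big(\frac23M-\bar\chi\Big)+O(\beta^4)\Big).\tag{15}$$

Suppose that $\Gamma>d/2$ along a subsequence. By (15), eventually $V\le2(1-\rho)^2/d$. Hence $\operatorname{Var}(X_{ij})=V+\bar\theta^\top\Sigma\bar\theta\le4(1-\rho)^2/d$. It follows that $|\mathbb EX_{ij}^3-\rho^3|\le6(1-\rho)/\sqrt d$, and so
$$M=1+\rho+\rho^2+o(1).$$
If $\rho\ge1/2$, this already gives $\frac23M-\bar\chi\ge\frac16-o(1)$.

If $\rho<1/2$, then $V\ge1/(4d)$ and $V_i\le\|\Sigma\|_{\mathrm{op}}\le\sqrt V\le\sqrt{2/d}$. The definition of $z_i$ gives $m_i=\langle\theta_i,\bar\theta\rangle+O(\beta^2)$. The variable $\langle\theta_i,\bar\theta\rangle$ has mean $\rho$ and variance at most $2/d$. By Chebyshev's inequality, the indices with $|m_i|>\rho+1/10$ have mass $O(1/d)$, so they contribute $O(d^{-1/2})$ to $\bar\chi$. Since $\chi'\le2/3$, we get $\bar\chi\le\chi(\rho)+1/15+o(1)$. As $\frac23(1+\rho+\rho^2)-\chi(\rho)\ge\frac16$, it follows that $\frac23M-\bar\chi\ge\frac1{10}-o(1)$.

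In both cases, (14) and (15) eventually give $\Gamma<d/2$, a contradiction. ∎

*Proof of the upper bound in Theorem 1(a).* Suppose that problems with $\alpha=1$ and $\Gamma>d/2$ exist in arbitrarily large dimensions. By Lemma 9, their slopes are eventually at least some $\beta_0>0$. Theorem 1(b) then gives
$$\limsup\frac\Gamma d\le\max\Big\{\frac{(p-q)^2}{\mathrm{kl}(p\|q)}:\ \sigma(\beta_0)\le p\le1,\ \ \sigma(-1)\le q\le\frac12\Big\}<\frac12.$$
The last inequality follows from compactness and the strictness of Pinsker's inequality. This is a contradiction. ∎

### 5.5 Finding the constant near perfect alignment

The next scalar inequality, proved in Appendix A, combines (6) and (10) without loss.

**Lemma 10.** *There are $c_1,c_2\ge0$ with $c_1+2c_2=c_\star$ such that, for all $q\in(0,1)$, $x>0$ and $y\ge0$,*
$$(1-q)^2\le\Big(\frac{c_1}{x+y}+\frac{c_2}x\Big)\Big(x\log\frac1q+y\log\frac1{1-q}\Big).$$

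*Proof of the upper bound in Theorem 2.* Here $\gamma=o(d^{-2/3})$. If $\beta=O(d^{2/3})$, Lemma 8 gives $\limsup\Gamma/d\le1/2<c_\star$. We may therefore assume that $\beta d^{-2/3}\to\infty$.

Fix $K\ge3$ and let $U=\{|z_i|\le K\}$. By (11), eventually $\xi\ge1/(4d)$. Lemmata 4(b) and 7 give
$$\Delta\le\Delta(U)+C(e^{-K/4}+K^{-1/2})\sqrt{dI}.\tag{16}$$

To bound $\Delta(U)$, draw all indices from $\mu(\cdot\mid U)$, and put
$$s_0=(\beta d^{2/3})^{-1/2},\qquad s=s_0+\gamma,\qquad t=s_0+2\sqrt\gamma.$$
Then $\beta s_0\to\infty$, $s=o(d^{-2/3})$ and $t\to0$. Define
$$x_i=\mathbb P_j(X_{ij}>s_0)+t\,\mathbb P_j(X_{ji}>s_0),\qquad y_i=\mathbb P_j(X_{ij}<-s_0)+s_0^2.$$
Since $\mathbb E_jX_{ij}^2\le x_i+y_i$, applying (6) to the conditional law with $m=0$ gives
$$\mathbb E_U\frac1{x_i+y_i}\le\frac{d+1}{\alpha^2}=(1+o(1))d.$$

Set $W_{ij}=1$ if $G_{ij}>t$, set $W_{ij}=t$ if $s<G_{ij}\le t$, and set $W_{ij}=0$ otherwise. For large $d$, this is a weight matrix, and Lemma 6 gives $\omega(W)\ge(1-o(1))/(2d)$. By (4), $G_{ij}>t$ implies $X_{ij}>s_0$, while $G_{ij}>s$ implies $\max(X_{ij},X_{ji})>s_0$. Thus $\mathbb E_jW_{ij}\le x_i$, and (10) gives
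$$\mathbb E_U\frac1{x_i}\le(2+o(1))d.$$
Let $J_i=x_i\log\frac1{q_i}+y_i\log\frac1{1-q_i}$. By Lemma 10 and Cauchy–Schwarz,
$$\mathbb E_U[1-q_i]^2\le(c_\star+o(1))\,d\,\mathbb E_UJ_i.\tag{17}$$

We compare $\mathbb E_UJ_i$ with $I'=\mathbb E_U\mathrm{kl}(P_{ij}\|q_i)$. On $U$, both logarithms in $J_i$ lie between positive constants depending only on $K$. Since $\beta s_0\to\infty$, we have uniformly
$$\mathrm{kl}(P_{ij}\|q_i)=\begin{cases}(1+o(1))\log\frac1{q_i},&X_{ij}>s_0,\\(1+o(1))\log\frac1{1-q_i},&X_{ij}<-s_0.\end{cases}$$
In particular, $\mathbb P_U(X_{ji}>s_0)=\mathbb P_U(X_{ij}>s_0)=O(I')$. Hence
$$\mathbb E_UJ_i\le(1+o(1))I'+O(tI'+s_0^2)=(1+o(1))I'+o(1/d).$$

The left side of (17) is at least $\sigma(-K)^2$, so the additive error can be absorbed. We obtain $\mathbb E_U[1-q_i]^2\le(c_\star+o(1))dI'$. By (1), $\Delta(U)\le\sqrt{(c_\star+o(1))dI}$. Substitute this in (16), let $d\to\infty$, and then let $K\to\infty$. ∎

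## 6 Conclusion and Future Work

A bound on the TS information ratio that is linear in $d$ and uniform in the slope holds only very close to perfect alignment, up to $1-\alpha=2d^{-2/3}$. In high dimension, its best coefficient is $1/2$ at $\alpha=1$ and $c_\star\approx0.7036$ immediately below. These results settle what a uniform bound on the ratio can contribute to a regret analysis in this range. They are not lower bounds on the regret itself.

Three questions remain.

- We have not computed $d_0$, and do not know whether $\Gamma^\star(d,1)=d/2$ in every dimension. Theorem 1 together with (11) and (12) does give $\Gamma^\star(d,1)\le d/2+C$ for all $d$.
- For fixed $0<\kappa<2$, we know the order of the ratio but not its coefficient.
- Our upper bounds concern the standard ratio. They do not address the compressed form of the conjecture of Dong and Van Roy at $\alpha=1$.

## Appendix

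Appendix A proves Lemma 10. Appendix B identifies the step that fails in the proof of the bound $\frac92d\alpha^{-2}$.

### A Proof of Lemma 10

Write $p=1-q$, $L_1=\log(1/q)$ and $L_0=\log(1/p)$. For $\rho\ge0$, define
$$\Phi(\rho)=\max_{0<q<1}\frac{(1+\rho)p^2}{L_1+\rho L_0},$$
so that $\Phi(1)=c_\star$. We show that $\Phi$ lies below its tangent at $1$, and that $0\le\Phi'(1)\le\Phi(1)/2$. The lemma then follows with $\rho=y/x$, $c_2=\Phi'(1)$ and $c_1=\Phi(1)-2\Phi'(1)$.

*The maximizer.* Let $n(q)=p/q-2L_1$. Then
$$\frac{d}{dq}\,\frac{L_1+\rho L_0}{p^2}=\frac{\rho(1+2L_0)-n(q)}{p^3}.$$
The function $n$ decreases from $+\infty$ on $(0,1/2)$ and increases to $0$ on $(1/2,1)$. Also, $n(0.3)<0$. Hence $n$ has a unique zero $q_0\in(0,1)$, and $q_0<0.3$.

The maximizer $q(\rho)$ is therefore the unique solution in $(0,q_0]$ of $n(q)=\rho(1+2L_0)$. It is smooth and decreasing in $\rho$. At $q=0.17$, we have $n<1.34$ and $1+2L_0>1.37$, so $q(1)<0.17$.

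Put $z=L_1-L_0$ and $H=qz+L_0$. At $q=q(\rho)$, we have $L_1+\rho L_0=H/(q(1+2L_0))$. Differentiating at the maximizer gives
$$\Phi'(\rho)=\frac{p^2z}{(L_1+\rho L_0)^2}=\Psi(q(\rho)),\qquad\Psi(q):=z\Big(\frac{pq(1+2L_0)}H\Big)^2.$$
The first expression shows that $0\le\Phi'(1)\le\Phi(1)/2$.

*The shape of $\Psi$.* On $(0,0.3]$, we have $z>0$ and $L_0<1/2$. Using $z'=-1/(pq)$ and $H'=z$, we find
$$pqz\,(\log\Psi)'=-1+2qz\,\frac{1-2L_0}{1+2L_0}+\frac{2pzL_0}{qz+L_0}.\tag{18}$$

For $q\le0.17$, we have $(1-2q)z>1$ and $L_0\ge q$. Thus
$$2pzL_0=zL_0+(1-2q)zL_0>qz+L_0,$$
and (18) is positive. So $\Psi$ increases on $(0,0.17]$.

On $[0.17,0.3]$, the right side of (18) decreases. Its last term equals $2/\big(\frac q{pL_0}+\frac1{pz}\big)$, and both $pz$ and $pL_0/q=1-\sum_{k\ge1}\frac{q^k}{k(k+1)}$ are positive and decreasing. Its middle term has logarithmic derivative
$$\frac1q\Big(1-\frac1{pz}\Big)-\frac4{p(1-4L_0^2)}\le\frac1{4\cdot0.17}-4<0,$$
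where we used $pz<4/3$. Hence the minimum of $\Psi$ on $[0.17,0.3]$ is attained at an endpoint. Direct evaluation gives $\Psi(0.17)<0.287$ and $\Psi(0.3)>0.293$, so that minimum is $\Psi(0.17)$.

It follows that $\Psi(q)\le\Psi(q(1))$ for $q\le q(1)$, and $\Psi(q)\ge\Psi(q(1))$ for $q(1)\le q\le q_0$. Equivalently, $\Phi'(\rho)\le\Phi'(1)$ for $\rho\ge1$, and $\Phi'(\rho)\ge\Phi'(1)$ for $\rho\le1$. Integrating from $1$ gives the tangent inequality. ∎

### B Regarding the gap in the earlier bound

Gouverneur et al. (2024, Section 5.3 and Appendices B and C) reduce their bound to a comparison of the expected conditional variances of $\zeta\mathbf 1_E$ and $\mathbf 1_E$. In our notation, $E=\{X_{ij}<0\}$ and $\zeta=1-2X_{ij}/X_{ii}$. They bound the first variance by replacing the random variable $\zeta$ with a constant and maximizing over that constant. This omits the fluctuations of $\zeta$ on $E$, which can dominate when $E$ is nearly certain.

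The example of Theorem 3 exhibits this. There $E=\{j\ne i\}$, so $\operatorname{Var}_j(\mathbf 1_E)$ has order $r^{-4}$. Each vector of the code has inner product $-1/r$ with a fraction of order $1/r$ of the others, and $1/r^2$ with the rest. Thus $\operatorname{Var}_j(\zeta\mathbf 1_E)$ has order $r^{-3}$. The quotient grows like $d^{1/3}$, although $\alpha\to1$.
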